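# Block Gibbs Sampling in Probabilistic Description Logics with Deterministic Dependencies in $\mathcal{SHIQ}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axioms that must hold without exception can disconnect the state space of a Gibbs sampler. Gries and Möller showed that this does not happen in the acyclic fragment $\mathcal{ALH}^-$ without deterministic assertions. We treat all $\mathcal{SHIQ}$ TBoxes over finite closed domains. We show that Gibbs sampling is regular, and hence correct in the limit, with blocks of ground atoms whose size is independent of the domain, provided that transitive roles are stored by generating relations. Deterministic assertions (ground literals in which negated roles are simple) increase the block size linearly in the number of individuals they mention. In sufficiently large domains, only their largest connected component counts. The block size is doubly exponential in the TBox, and both kinds of growth are unavoidable. For an acyclic Horn fragment extending $\mathcal{ALH}^-$ by assertions, functional roles and transitive roles, blocks of size one suffice in this representation. We do not bound convergence times.

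## 1 Introduction

An ontology used for reasoning under uncertainty usually has a strict part, which excludes some worlds, and a weighted part, which ranks the others. In Description Logics (DLs), the strict part typically contains definitions, existential restrictions, functional and transitive roles, and observed facts. An inference method should therefore tolerate all of these.

Gibbs sampling is a standard inference method for Markov logic [2]. It changes a world locally, so it is correct only if local changes connect all models of the strict part. MC-SAT [3] instead delegates non-local changes to a sampler for satisfying assignments. Gries and Möller [1, Theorem 1] proved that changes of single atoms suffice if there are no deterministic assertions and the TBox is in $\mathcal{ALH}^-$. This language offers acyclic inclusions between names, disjointness, and domain and range restrictions. They left assertions, functional roles and transitive roles open.

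For propositional formulas, connectivity under single flips was classified by Gopalan et al. [4] and Schwerdtfeger [5]. Deciding it is coNP-complete for Horn formulas [6]. Briceño et al. [7] characterize connectivity, also under larger changes, for homomorphisms between relational structures. There the relations are fixed, whereas we have to sample the roles as well. Wang et al. [8] sample exactly from sentences of two-variable logic with counting, in time polynomial in the domain size. Their result requires symmetric weights and does not cover transitivity.

In this paper, we extend the regularity theorem of [1] in two ways, both for arbitrary finite weights.

- For every $\mathcal{SHIQ}$ TBox, it suffices to resample a number of atoms that does not depend on the domain (Theorem 1). Transitive roles are stored by generating relations. Assertions, in which negated roles must be simple, contribute a linear factor.
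- For an acyclic Horn language with all three features left open in [1], single atoms suffice in this representation. We also characterize when they suffice for ordinary worlds (Theorem 2). The theorem of [1] is a special case.

We know of no earlier domain-independent bound for an expressive DL. The aim resembles that of Markov bases [9], and we borrow several tools. Describing finite models by linear equations over local neighbourhoods comes from finite model reasoning [10, 11]. Edge switching is classical and is used for counting logics in [12]. Our use of the Steinitz lemma follows [13], and we adapt the usual elimination of transitivity [14].

Sect. 2 fixes notation. Sect. 3 defines knowledge bases and the representation of transitive roles. Sect. 4 introduces the sampler and proves lower bounds on its block size. Sect. 5 contains the two theorems and the algorithm, and Sect. 6 concludes.

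## 2 Preliminaries

### 2.1 Description Logics

We use the standard semantics of DLs [15]. A *role* is a role name $r$ or its inverse $r^-$. *Concepts* are built from $\top$ and concept names by $\neg$, $\sqcap$ and restrictions ${\geq}q\,R.C$ with $q\geq1$. We write $\exists R.C$ for ${\geq}1\,R.C$, and $\bot,\sqcup,\forall,\leq$ are the usual abbreviations.

A *TBox* is a finite set of axioms $C\sqsubseteq D$, $R\sqsubseteq S$ and $\mathrm{Trans}(r)$. In the last case, $r$ and $r^-$ are called *transitive*. Let $\sqsubseteq^*$ be the reflexive and transitive closure of the role inclusions $R\sqsubseteq S$ and their inverted forms $R^-\sqsubseteq S^-$. A role $R$ is *simple* if there is no transitive $S\sqsubseteq^*R$. In $\mathcal{SHIQ}$, restrictions with $q\geq2$ must use simple roles. $\mathcal{ALCHIQ}$ is $\mathcal{SHIQ}$ without transitivity axioms.

A disjoint union $I\uplus J$ of models of a TBox is again a model, and each individual satisfies the same concepts as before.

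### 2.2 Sums of Vectors

The Steinitz lemma, with the constant of [16], states that vectors in $\mathbb R^\mu$ of norm at most $d$ and with sum zero can be ordered so that every partial sum has norm at most $\mu d$. This holds for every norm. We need a well-known consequence (cf. [13]).

**Lemma 1.** *A finite family of vectors in $\{-d,\dots,d\}^\mu$ with sum zero can be partitioned into subfamilies with sum zero, each of size at most $\beta=(2\mu d+1)^\mu$.*

*Proof.* Suppose there are more than $\beta$ vectors, and order them as above for the maximum norm. The partial sums take at most $\beta$ values, so two of those with $0,\dots,\beta$ terms coincide. Remove the vectors between them and repeat. □

## 3 Markov Description Logics

### 3.1 Knowledge Bases

As in [1], a *Markov DL knowledge base* consists of a deterministic TBox $\mathcal T$, a deterministic ABox $\mathcal A$, and axioms and assertions with real weights. We take $\mathcal A$ to be a set of ground literals; complex concepts can be given names in $\mathcal T$. The domain is a finite non-empty set $\Gamma$ of constants, which denote distinct individuals and include all constants of the knowledge base.

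A *world* is an interpretation with domain $\Gamma$, identified with its set of true ground atoms. We assume throughout that some world is a model of $(\mathcal T,\mathcal A)$. The probability $P(x)$ of a model $x$ is proportional to $\exp(w(x))$, where $w(x)$ is the total weight of the weighted ground clauses it satisfies. All other worlds have probability 0. Atoms whose names occur only in the weighted part can be flipped freely, so we ignore them in connectivity proofs.

Let $N$ be the set of individuals occurring in $\mathcal A$. Two distinct individuals are *linked* if they occur together in a positive role assertion of $\mathcal A$. The *components* of $\mathcal A$ are the connected components of this graph on $N$. We use three parameters:

- $t$ is the number of symbols in $\mathcal T$, with numbers written in binary, plus the number of distinct concept and role names in $\mathcal A$;
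- $m=|N|$;
- $s$ is the size of the largest component, with $s=0$ if $\mathcal A$ is empty.

Weighted assertions contribute to none of them.

### 3.2 Representing Transitive Roles

Example 1 below shows that a transitive role cannot always be changed locally. We therefore store a relation that generates it. Write $\mathrm{tc}$ for transitive closure.

**Definition 1.** *A generator $g$ is a set of ground atoms. It represents the world $g^+$ that agrees with $g$ on concept names and has*
$$
r^{g^+}=\begin{cases}\mathrm{tc}(r^g)&\text{if $r$ is transitive,}\\[2pt] r^g\cup\bigcup\{\mathrm{tc}(S^g): S\text{ transitive},\ S\sqsubseteq^*r\}&\text{otherwise.}\end{cases}
$$
*It is admissible if $g^+$ is a model of $(\mathcal T,\mathcal A)$.*

The map $g\mapsto g^+$ is monotone, $g\subseteq g^+$, and $x^+=x$ for every model $x$. **Without transitive roles, generators are just worlds.**

Let $\nu(x)$ be the number of generators representing a model $x$. Put
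$$
\pi(g)=P(g^+)/\nu(g^+)\tag{1}
$$
for admissible $g$, and $\pi(g)=0$ otherwise. If $g$ has distribution $\pi$, then $g^+$ has distribution $P$. Dividing by the number of representations is a familiar correction (see, e.g., [17]). Here it is inexpensive.

**Lemma 2.** *For a model $x$, the number $\nu(x)$ is computable in polynomial time.*

*Proof.* The condition $g^+=x$ splits into one condition for each name. Concept names must agree. For non-transitive $r$, the pairs in $\bigcup\{S^x:S\text{ transitive},\,S\sqsubseteq^*r\}$ can be chosen freely, and all other pairs are determined. For transitive $r$, we must count the relations $G\subseteq Q=r^x$ with $\mathrm{tc}(G)=Q$.

The strongly connected components of $Q$ are partially ordered by $Q$. A path between members of one component stays inside it. A path from a component $U$ to an immediate successor $V$ stays in $U\cup V$. Hence $\mathrm{tc}(G)=Q$ exactly if $G$ agrees with $Q$ on singleton components, is strongly connected on larger ones, and meets $U\times V$ for every immediate successor $V$ of $U$. The count is thus a product of the following factors:

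- $2^{|U||V|}-1$ for each pair $U<V$ with $V$ an immediate successor of $U$;
- $2^{|U||V|}$ for each other pair $U<V$;
- $\alpha_j$ for each component of size $j\geq2$.

Here $\alpha_j$ counts the strongly connected digraphs on $j$ labelled vertices, with loops allowed. These numbers obey classical recurrences (cf. [18]). Let $\eta_j$ count disjoint unions of strongly connected digraphs on $j$ vertices, with sign $(-1)^{\text{number of components}}$, and let $\eta_0=1$. For $j\geq1$,
$$
\sum_{i=0}^j\binom ji\eta_i\,2^{j(j-i)}=0,\qquad \eta_j=-\sum_{i=1}^j\binom{j-1}{i-1}\alpha_i\,\eta_{j-i}.
$$
The first identity is inclusion–exclusion over sets of source components. The second separates the component of the first vertex. They determine $\eta_j$ and $\alpha_j$ in polynomial time. □

## 4 Block Gibbs Sampling for Reasoning about Knowledge

Let $n$ be the number of ground atoms. A step of the *$k$-block Gibbs sampler* chooses $\min(k,n)$ atoms uniformly at random and resamples them from their conditional distribution given the others. It runs *on worlds* if the distribution is $P$, and *on generators* if it is $\pi$.

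Following [1], we call the chain *regular* if, for some $v$, every state of positive probability leads to every such state in $v$ steps with positive probability. The chain is reversible. So if it is regular, its sample frequencies converge almost surely to the correct probabilities.

A *move of size $k$* flips at most $k$ atoms. A set of states is *$k$-connected* if any two members are joined by such moves within the set. Every such move between states of positive probability has positive transition probability, including the move that changes nothing. Therefore **the sampler is regular if and only if the states of positive probability are $k$-connected.** For $k=1$, the same holds for sweeps in a fixed order, as used in [1].

The choice $k=n$ is always regular, but a step then examines $2^n$ states. The following examples limit how small $k$ can be. Examples 2–4 have no transitive roles, so they apply to both representations.

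*Example 1 (transitivity).* Let $\mathcal T=\{\mathrm{Trans}(r)\}$. A transitive relation that omits $(a,b)$ also omits $(a,c)$ or $(c,b)$ for every $c\notin\{a,b\}$. On worlds, leaving the model $r=\Gamma^2$ thus requires $k\geq|\Gamma|-1$.

*Example 2 (components).* Let $\mathcal T=\{A\sqsubseteq\forall r.A\}$, and let $\mathcal A$ assert a directed $r$-cycle. Then $A$ holds everywhere or nowhere on the cycle, and both cases occur. So $k\geq s=m$ is necessary, however large $\Gamma$ is.

*Example 3 (small domains and nominals).* Let $\mathcal T=\{\top\sqsubseteq\exists r.B,\ A\sqsubseteq\forall r.A,\ \neg A\sqsubseteq\forall r.\neg A\}$. Assert $\neg B(a)$ for all individuals except one, called $o$. Every individual has $o$ as an $r$-successor, so $A$ holds everywhere or nowhere. Both cases occur, and $k\geq|\Gamma|$ is necessary although $s\leq1$. With the nominal $\{o\}$ in place of $B$, no assertions are needed.

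*Example 4 (size of the TBox).* We use a standard binary counter with bits $B_1,\dots,B_j$ and carries $C_0,\dots,C_j$. Let $D_i$ abbreviate "exactly one of $B_i$ and $C_{i-1}$". For $1\leq i\leq j$, take
$$
C_i\equiv C_{i-1}\sqcap B_i,\qquad D_i\sqsubseteq\forall r.B_i,\qquad \neg D_i\sqsubseteq\forall r.\neg B_i,\qquad B_i\sqsubseteq\exists r^-.\top,
$$
and add
$$
\exists r.\top\sqsubseteq C_0\sqcap\neg C_j,\qquad C_0\sqcap\neg C_j\sqsubseteq{\geq}2\,r.\top,\qquad \top\sqsubseteq(\forall r.C_0)\sqcap({\leq}1\,r^-.\top).
$$
Here $t=O(j)$. The empty world is a model, and every other model has an instance of $C_0$. The counter increases by one along each $r$-edge. Following predecessors, we reach an instance of $C_0$ with value 0, which is the root of a complete binary tree with $2^j$ levels. Such a tree, padded with isolated individuals, is a model. For $|\Gamma|\geq2^{2^j}$, regularity therefore requires $k\geq2^{2^j}-1$.

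## 5 Gibbs Sampling with Deterministic Dependencies in $\mathcal{SHIQ}$

**Theorem 1.** *There is a function $\kappa(t)\leq2^{2^{O(t^2)}}$ with the following property. Consider a Markov DL knowledge base with a model on the finite domain $\Gamma$. Let $\mathcal T$ be any $\mathcal{SHIQ}$ TBox, and let $\mathcal A$ be a set of ground literals in which negated roles are simple. Then the $k$-block Gibbs sampler on generators is regular if*

*(i) $k\geq\kappa(t)(m+1)$, or*

*(ii) $k\geq\kappa(t)(s+1)$ and $|\Gamma|\geq\kappa(t)(m+1)$.*

*If $\mathcal T$ is in $\mathcal{ALCHIQ}$, the same holds on worlds.*

By Example 4, $\kappa$ must be doubly exponential. By Example 2, the linear factors are necessary. Example 3 shows that (ii) needs a condition on $|\Gamma|$ and that nominals cannot be added. Example 1 shows that the last sentence fails for transitive roles.

The proof first removes transitivity. It then cuts an arbitrary model into a small part containing $N$ and many copies of one fixed model. These copies provide the room in which to build a second model and to transfer the assertions to it.

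### 5.1 Removing Transitivity

Obtain $\mathcal T'$ from $\mathcal T$ by deleting the transitivity axioms and adding
$$
\exists S.\exists S.C\sqsubseteq\exists S.C\tag{2}
$$
for every subconcept $\exists R.C$ of $\mathcal T$ and every transitive $S\sqsubseteq^*R$. This is an $\mathcal{ALCHIQ}$ TBox with $O(t^2)$ subconcepts. Every model of $\mathcal T$ satisfies it.

**Lemma 3.** *Under the assumptions of Theorem 1, if the models of $(\mathcal T',\mathcal A)$ on $\Gamma$ are $k$-connected for some $k\geq1$, then so are the admissible generators.*

*Proof.* We first show that every model $g$ of $(\mathcal T',\mathcal A)$ is admissible. Since $g$ satisfies the role inclusions, every role $R$, transitive or not, satisfies
$$
R^{g^+}=R^g\cup\bigcup\{\mathrm{tc}(S^g):S\text{ transitive},\ S\sqsubseteq^*R\}.
$$
So $g^+$ satisfies the role inclusions. It satisfies the transitivity axioms by definition. It satisfies $\mathcal A$ because roles only grow, while concept names and simple roles are unchanged.

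By induction, every subconcept of $\mathcal T$ has the same extension in $g$ and $g^+$. The only non-trivial case is $\exists R.C$ with a witness $(a,b)\in R^{g^+}\setminus R^g$. Then $g$ has an $S$-path from $a$ to $b$ for a transitive $S\sqsubseteq^*R$. Applying (2) backwards along this path gives $a\in(\exists S.C)^g\subseteq(\exists R.C)^g$. Hence $g^+$ satisfies the concept inclusions as well.

Now let $g$ be any admissible generator. Every $h$ with $g\subseteq h\subseteq g^+$ has $h^+=g^+$. Single flips therefore lead through admissible generators from $g$ to $g^+$, which is a model of $(\mathcal T',\mathcal A)$. □

### 5.2 Marked Models

In Sects. 5.2–5.4, a *model* is a finite model of $\mathcal T'$. A quantity is *bounded* if it is at most $2^{2^{O(t^2)}}$, independently of $\Gamma$, $m$ and $s$. A *bounded move* is a move of bounded size.

The *type* $\mathrm{tp}(a)$ records the concept names and subconcepts of $\mathcal T'$ that $a$ satisfies, and the roles containing the loop $(a,a)$. For $a\neq b$, the *label* $\ell(a,b)$ is the set of roles, including inverses, that contain $(a,b)$. If it is non-empty, $\{a,b\}$ is an *edge* and $a,b$ are *neighbours*. Changing the concept names and loops of $i$ individuals and the labels of $j$ unordered pairs flips at most $t(i+2j)$ atoms.

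Let $\ell_{\mathcal A}(a,b)$ consist of all $S$ such that $R(a,b)$ is asserted for some $R\sqsubseteq^*S$, where $r(b,a)$ is also read as $r^-(a,b)$. It is empty unless $a,b$ are linked. Let $d\leq2^{O(t)}$ be one plus the sum of the numbers $q$ over all subconcepts ${\geq}q\,R.C$ of $\mathcal T'$.

**Definition 2.** *A marking assigns to each individual $a$ a set $M(a)$ of at most $d$ neighbours such that, for each subconcept ${\geq}q\,R.C$:*

- *if $a$ satisfies it, then $\{a\}\cup M(a)$ contains at least $q$ of the $R$-successors of $a$ in $C$;*
- *otherwise, $\{a\}\cup M(a)$ contains all $R$-successors of $a$ in $C$.*

*We say that $a$ marks the members of $M(a)$. A pair $\{a,b\}$ is a rigid edge if each end marks the other, a pointer from $a$ to $b$ if only $a$ marks $b$, and unmarked if neither marks the other. A marked model is sparse if every unmarked pair has the label $\ell_{\mathcal A}(a,b)$.*

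Every model has a marking, since at most $q$ neighbours are needed for each restriction. An individual has at most $d$ rigid edges, but it may receive arbitrarily many pointers.

**Lemma 4.** *Each of the following operations turns a marked model into a marked model and preserves the types of all remaining individuals.*

*(a) Shrinking the label of an unmarked pair to a subset closed upwards under $\sqsubseteq^*$.*

*(b) Redirecting a pointer from $a$ to $b$, with its label, to a non-neighbour $b'\neq a$ of $a$ with $\mathrm{tp}(b')=\mathrm{tp}(b)$.*

*(c) Deleting a proper subset of the domain, none of whose members is marked from outside it.*

*(d) Removing rigid edges and inserting rigid edges between non-neighbours, so that every $a$ keeps the multiset of pairs $(\ell(a,b),\mathrm{tp}(b))$ over its rigid edges.*

*Proof.* Read membership in concepts from the old types. Every remaining $a$ keeps its concept names, its loops, and the multiset of pairs $(\ell(a,b),\mathrm{tp}(b))$ with $b\in M(a)$.

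Before the operation, a neighbour that an individual does not mark never counts towards a restriction outside the type of that individual. This remains true. The only new neighbour of this kind is $a$ at $b'$ in (b), and there the property follows from the same property at $b$.

Thus $a$ has at least $q$ $R$-successors with $C$ in their old type exactly if ${\geq}q\,R.C$ is in its own old type. By induction on concepts, the old types are the true types. So the concept inclusions and the marking conditions hold. All labels remain closed under $\sqsubseteq^*$. □

### 5.3 A Normal Form

**Lemma 5.** *There are a sparse marked model $E$ (for the empty ABox) of bounded size $e$ and a bounded number $\kappa_1$, both independent of $\Gamma$ and of the assertions, with the following property. Bounded moves through models of $\mathcal A$ lead from any model of $\mathcal A$ to a model*
$$
I_0\uplus E\uplus\dots\uplus E
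$$
*with zero or more copies of $E$. Here $I_0$ is a sparse marked model of $\mathcal A$ that contains $N$ and has at most $\kappa_1(m+1)$ individuals.*

*Proof.* Choose a marking. Make the model sparse by Lemma 4(a), one pair at a time. This preserves $\mathcal A$. The remaining moves preserve sparseness and change no atom whose arguments all lie in $N$, so they preserve $\mathcal A$ too.

*Step 1: collecting the pointers.* There are at most $\theta=2^{O(t^2)}$ types. Let $H$ contain $d+1$ individuals of each type, or all of them if there are fewer. Writing $M(X)=\bigcup_{a\in X}M(a)$, put
$$
K_0=N\cup H,\qquad K_1=K_0\cup M(K_0),\qquad K=K_1\cup M(K_1).
$$
Then $K$ is non-empty and $|K|\leq(d+1)^2(m+(d+1)\theta)$.

Consider a pointer from $a\notin K_1$ to $b\notin H$. The set $H$ has $d+1$ members of type $\mathrm{tp}(b)$. Since $a\notin N$, it has no unmarked edges, and no member of $H$ marks $a$. So $a$ has at most $d$ neighbours in $H$, and Lemma 4(b) lets us redirect the pointer into $H$.

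Do this for all such pointers. The sets $M(a)$ with $a\in K_1$ never change. Afterwards **every pointer ends in $K$**. In particular, all edges between individuals outside $K$ are rigid.

*Step 2: cutting off pieces.* We maintain a partition of $\Gamma$ into a set $V\supseteq K$ and *pieces*, with no rigid edge between different parts. Initially $V=\Gamma$.

Orient the rigid edges in $V$ arbitrarily, and give the arc $a\to b$ the *colour* $(\mathrm{tp}(a),\ell(a,b),\mathrm{tp}(b))$. There are $\mu\leq2^{O(t^2)}$ possible colours. The *star* of an individual consists of its type and its in-degree and out-degree in each colour. There are at most $\sigma=\theta(d+1)^{2\mu}$ stars. Put
$$
\beta=(2\mu d+1)^\mu,\qquad h=d\beta+1,\qquad p=h\beta,\qquad \lambda=(d+1)|K|+p(d+1)^3.
$$
The numbers $\sigma,\beta,h,p$ and $\lambda/(m+1)$ are bounded. We show that if $|V|>\beta\sigma\lambda$, then one bounded move splits off a non-empty piece of size at most $p$.

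Call a star *frequent* if at least $\lambda$ members of $V$ have it. Fewer than $\sigma\lambda$ members of $V$ have other stars. Assign to each member of $V$ its vector of out-degrees minus in-degrees, indexed by colours. These vectors sum to zero. Lemma 1 partitions $V$ into more than $\sigma\lambda$ non-empty sets with sum zero and size at most $\beta$. One of them, say $Z$, has only frequent stars.

In each colour, the out-degrees and in-degrees over $Z$ have the same sum. So some coloured directed multigraph on $Z$, possibly with loops, realizes these degrees. Number its arcs $1,\dots,j$, where $2j\leq d\beta<h$. Define a digraph $G$ on $Z\times\mathbb Z_h$: if arc $i$ leads from $u$ to $v$, include the arcs $(u,y)\to(v,y+i)$ of the same colour for all $y\in\mathbb Z_h$. The residues $\pm1,\dots,\pm j$ are distinct and non-zero. Hence $G$ has no loops, and no two arcs join the same two vertices. Each $(u,y)$ has the degrees of $u$, and $G$ has at most $p$ vertices.

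Next, choose for each $(u,y)$ a member of $V$ with the star of $u$. Measuring distance along rigid edges, regardless of direction, we require the chosen individuals to have distance at least 2 from $K$ and at least 4 from each other. They can be chosen greedily, because each star is frequent and at most
$$
(d+1)|K|+(p-1)(d+1)^3<\lambda
$$
individuals are excluded at any time. Identify the chosen set $W$ with the vertex set of $G$.

At each member of $W$, match its arcs in $G$ with its present arcs, respecting colour and direction. An arc $a\to a'$ of $G$ is thereby matched with present arcs $a\to b$ and $b'\to a'$ of its colour. Simultaneously for all arcs of $G$, replace
$$
a\to b,\quad b'\to a'\qquad\text{by}\qquad a\to a',\quad b'\to b,
$$
keeping the colour. Every present arc meeting $W$ is used exactly once.

All individuals involved lie outside $K$, so only rigid edges could obstruct the insertions. Members of $W$ are not neighbours. Since $a$ and $a'$ have distance at least 4, the individuals $b,b'$ are distinct and are not neighbours either. An individual outside $W$ has at most one rigid edge to $W$, so the new arcs outside $W$ are pairwise disjoint. Thus Lemma 4(d) applies. At most $2dp$ pairs change, pointers are untouched, and no rigid edge leaves $W$ any more.

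Make $W$ a piece, remove it from $V$, and repeat until $|V|\leq\beta\sigma\lambda$.

*Step 3: standardizing the pieces.* No member of a piece is marked from outside that piece, and each has at most $d$ neighbours. By Lemma 4(c), deleting any pieces leaves a marked model. In particular, applying Steps 1 and 2 to some model with the empty ABox and deleting all pieces gives a sparse marked model of bounded size. Fix one such model $E$, of size $e$.

Return to the given model. Whenever $e$ pieces have the same size $j$, delete them and put $j$ disjoint copies of $E$ on their individuals. This is one bounded move: it affects at most $ep$ individuals, each with at most $d$ old and $e$ new neighbours. Eventually fewer than $e$ pieces of each size remain. Together with $V$ they form $I_0$, which has at most $\beta\sigma\lambda+ep^2$ individuals. □

### 5.4 Proof of Theorem 1

By Lemma 3, it suffices to connect two models $I,J$ of $\mathcal A$ on $\Gamma$ through models of $\mathcal A$. Moves are reversible, so we may assume that both are in the normal form of Lemma 5, with small parts $I_0$ and $J_0$. The sizes of these parts are both congruent to $|\Gamma|$ modulo $e$. By counting some copies of $E$ as belonging to the smaller part, we may assume that both have the same size $z\leq\kappa_1(m+1)$.

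*Case 1: $\mathcal A$ is empty.* Then $z$ is bounded, so one bounded move replaces $I_0$ by a copy of $J_0$. The result is isomorphic to $J$, and each individual has a bounded number of neighbours. Exchanging the places of two individuals is therefore a bounded move. Every permutation is a product of transpositions, so we reach $J$. This case applies to every finite domain.

*Case 2: $|\Gamma|\geq(3e+1)\kappa_1(m+1)$.* We connect $I$ and $J$ by moves whose size is a bounded multiple of $s+1$.

Let $Y=I_0\uplus J_0$ be an abstract disjoint union, with the given markings. Each $a\in N$ has two copies $a^I,a^J$ in $Y$. Choose $U\subseteq\Gamma$ of size $2z$ containing the domains of $I_0$ and $J_0$. On $\Gamma\setminus U$, fix a disjoint union of a copy $Y'$ of $Y$, of $3e-3$ copies of $I_0$, and of copies of $E$. This is possible because $|\Gamma|-(3e+1)z$ is a non-negative multiple of $e$.

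For a bijection $f$ from $U$ to the domain of $Y$, define a marked model $Y_f$ on $\Gamma$ as follows. Place $Y$ on $U$ by means of $f$, next to the fixed model on $\Gamma\setminus U$. Then redirect each pointer of $Y$ that does not lie on a copy of a linked pair to the copy of its target in $Y'$. Lemma 4(b) permits this, since distinct pointers from one individual have distinct targets.

The models $Y_f$ differ only by permutations of $U$, and they have the following property:

$(*)$ Every edge $\{u,v\}$ with $u\in U$ has $v\in M(u)$ or is a copy of a linked pair.

In particular, each $u\in U$ has at most $d+s$ neighbours.

Call $f$ *proper* if, on each component of $\mathcal A$, it is either the map $a\mapsto a^I$ or the map $a\mapsto a^J$. For proper $f$, the model $Y_f$ satisfies $\mathcal A$. Indeed, assertions about one individual and positive assertions about linked pairs are inherited from $I_0$ or $J_0$. Negative role assertions about two individuals hold because their label is that in $I_0$, that in $J_0$, or empty.

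Choose $f_I$ so that it sends each individual of $I_0$ to its own copy in the first summand of $Y$. By Case 1, applied to the complement of the domain of $I_0$, bounded moves replace the model on that complement by any other model. The part $I_0$ stays untouched, so $\mathcal A$ remains true. We can thus reach the disjoint union used to define $Y_{f_I}$. Redirecting the pointers one at a time then leads to $Y_{f_I}$ and preserves $\mathcal A$. In the same way, $J$ is connected to $Y_{f_J}$, where $f_J$ sends $J_0$ to the second summand.

It remains to pass from $f_I$ to $f_J$. Let $f$ be proper, and let $X$ be a component on which $f(a)=a^I$. For $a\in X$, put $a'=f^{-1}(a^J)$, and let $X'=\{a':a\in X\}$. Since $f$ is proper, $X'$ is disjoint from $N$. Exchange $a$ and $a'$ simultaneously for all $a\in X$. The new bijection is proper.

We count the changes. Concept names and loops change for at most $2s$ individuals, and only pairs meeting $X\cup X'$ can change their labels. By $(*)$, every marked edge meeting this set is marked by one of its members. So there are at most $2ds$ such edges before the exchange and at most $2ds$ after it. A pair that is unmarked at both times keeps its label. By sparseness, this label is $\ell_{\mathcal A}(a,b)$ for the pairs $(a,b)$ and $(a',b')$ with $a,b\in X$, and is empty otherwise. Hence the move has size at most $t(2s+8ds)$.

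After treating all components, $f$ agrees with $f_J$ on $N$. Transpositions within $U\setminus N$ now lead to $f_J$. Each preserves properness and changes two individuals and at most $4(d+s)$ pairs.

*Case 3: $|\Gamma|<(3e+1)\kappa_1(m+1)$.* Both $I$ and $J$ are sparse. Their labels can differ only on pairs marked in one of them, and there are at most $2d|\Gamma|$ such pairs. One move of size $t(1+4d)|\Gamma|$ therefore suffices. This is at most a bounded multiple of $m+1$.

Let $\kappa(t)$ exceed $(3e+1)\kappa_1$, the sizes of all bounded moves, and the bounded factors above. Case 2 gives (ii). Since $s\leq m$, Cases 2 and 3 give (i). □

*Remark.* An assertion $\neg r(a,b)$ with non-simple $r$ can be admitted at the price of adding a constant to $t$. For the proof only, replace it by $A(a)$, $\neg B(b)$ and $A\sqsubseteq\forall r.B$, with fresh names $A,B$. Forgetting these names maps the new admissible generators onto the old ones and does not enlarge moves. So the block size is independent of $\Gamma$ for every fixed set of ground literals.

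### 5.5 Blocks of Size One

Call a concept *positive* if it is built from $\top$ and concept names by $\sqcap$, $\sqcup$ and at-least restrictions. A $\mathcal{SHIQ}^-$ *TBox* is a $\mathcal{SHIQ}$ TBox with axioms as in Table 1 that is *acyclic*. This means that the concept and role names have a linear order in which, for each inclusion with a right side other than $\bot$, every name on the left precedes the name on the right.

**Table 1.** Axioms of $\mathcal{SHIQ}^-$ ($L$ a positive concept, $B$ a concept name)

| Axiom | Examples |
|---|---|
| $L\sqsubseteq B$ | $A\sqsubseteq B$; domain $\exists r.\top\sqsubseteq B$; range $\exists r^-.\top\sqsubseteq B$ |
| $L\sqsubseteq\bot$ | disjointness $A\sqcap B\sqsubseteq\bot$; functionality ${\geq}2\,R.\top\sqsubseteq\bot$ |
| $R\sqsubseteq S$ | role inclusions, also with inverses |
| $\mathrm{Trans}(r)$ | transitive roles |

This language contains $\mathcal{ALH}^-$. Its transitivity axioms make the ground clauses cyclic even though the TBox is acyclic.

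**Theorem 2.** *Let $\mathcal T$ be a $\mathcal{SHIQ}^-$ TBox and $\mathcal A$ any set of ground literals such that $(\mathcal T,\mathcal A)$ has a model on $\Gamma$.*

*(a) The 1-block Gibbs sampler on generators is regular.*

*(b) The 1-block Gibbs sampler on worlds is regular if and only if there are no transitive role $R$ and distinct individuals $a,b,c$ with one of the following properties:*

- *(O1) $\{a,b,c\}^2\subseteq R$ holds in some but not all models on $\Gamma$;*
- *(O2) $R(b,c)$ and $R(c,b)$ hold in all models on $\Gamma$, and $R(a,b)$ holds in some but not all.*

*This condition is decidable in time polynomial in the sizes of $\mathcal T$, $\mathcal A$ and $\Gamma$.*

We descend to the least model, as is done for Horn formulas in [4, 5]. The additional work concerns transitivity.

*Proof.* Positive concepts are monotone. So the models of $(\mathcal T,\mathcal A)$ on $\Gamma$ are closed under intersection, and there is a least model $x_0$. Let $x\neq x_0$ be a model, and let $F$ be the first name with $F^x\neq F^{x_0}$. For $F^{x_0}\subseteq Q\subseteq F^x$, let $x[Q]$ result from interpreting $F$ by $Q$.

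The world $x[Q]$ satisfies all inclusions. If $F$ is on the right, the left side has the same extension as in $x_0$. In all other inclusions, the right side is unchanged and the left side can only shrink. The assertions hold because $x_0\subseteq x[Q]\subseteq x$. So $x[Q]$ is a model, provided that $Q$ is transitive if $F$ is.

(a) Remove the members of $F^x\setminus F^{x_0}$ one at a time. If $F$ is not a transitive role, all intermediate states are models. Otherwise $x[Q]$ is contained in the model $x[\mathrm{tc}(Q)]$, which in turn is contained in $x[Q]^+$. By monotonicity, $x[Q]^+=x[\mathrm{tc}(Q)]$, so $x[Q]$ is admissible. Repeating this for the later names leads to $x_0$. Finally, every admissible $g$ is connected to the model $g^+$ as in Lemma 3.

(b) In case (O1), each of the nine atoms follows by transitivity from two of the others. No single flip can then lead from a model containing all nine to a model that does not. In case (O2), $R(a,b)$ and $R(a,c)$ are equivalent in all models, so $R(a,b)$ can never be flipped alone. In both cases the sampler is not regular.

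Suppose neither case occurs. The descent in (a) needs modification only for a transitive $F=R$. Put $Q_0=R^{x_0}$, and let $Q$ be transitive with $Q_0\subsetneq Q\subseteq R^x$. It suffices to find $(a,b)\in Q\setminus Q_0$ without a *midpoint*, that is, without $c\notin\{a,b\}$ such that $(a,c),(c,b)\in Q$. Deleting such a pair preserves transitivity.

First suppose that some $(a,b)\in Q\setminus Q_0$ has $a\neq b$ and $(b,a)\in Q$. A midpoint $c$ would give $\{a,b,c\}^2\subseteq Q$, and hence (O1). So this pair will do.

Otherwise, distinct individuals related in both directions by $Q$ are so related by $Q_0$. Put
$$
[a,b]=\{a,b\}\cup\{c:(a,c),(c,b)\in Q\},
$$
and choose $(a,b)\in Q\setminus Q_0$ with $[a,b]$ minimal under inclusion. Assume it has a midpoint $c$. Then $a\neq b$, since otherwise $(a,c),(c,a)\in Q_0$ and thus $(a,a)\in Q_0$. One of $(a,c)$ and $(c,b)$ lies outside $Q_0$. Passing to $R^-$ if necessary, we may assume it is $(a,c)$. We have $[a,c]\subseteq[a,b]$, so minimality gives $b\in[a,c]$. Hence $(b,c)\in Q$, and so $(b,c),(c,b)\in Q_0$. This is (O2), a contradiction.

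For the complexity claim, forward chaining computes the least model, or detects inconsistency, in polynomial time. A set of atoms holds in all models exactly if it is contained in $x_0$. It holds in some model exactly if adding it to $\mathcal A$ preserves consistency. There are polynomially many sets to test. □

Without transitive roles, (O1) and (O2) cannot occur. This gives Theorem 1 of [1], now also with functional roles and arbitrary consistent evidence.

### 5.6 The Algorithm

Fig. 1 shows the resulting method. It needs an initial model, which can be obtained from a SAT solver, or by forward chaining for $\mathcal{SHIQ}^-$. Conditional queries are answered by adding the evidence to $\mathcal A$.

```
Algorithm Gibbs-SHIQ(KB, query atom X, block size k, number of steps L)
  g ← a model of the deterministic part;  count ← 0
  repeat L times
    choose min(k, n) ground atoms uniformly at random
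    for each generator h that agrees with g on all other atoms
      u(h) ← exp(w(h⁺)) / ν(h⁺) if h is admissible, and 0 otherwise
    draw the new g with probability proportional to u
    if X is true in g⁺ then count ← count + 1
  return count / L
```

**Fig. 1.** Block Gibbs sampling on generators

By (1), this is the $k$-block sampler for $\pi$. A step evaluates at most $2^k$ generators. By Lemma 2, each evaluation takes polynomially many operations in the sizes of $\mathcal T$, $\mathcal A$, $\Gamma$ and the weighted ground clauses. Under the assumptions of Theorem 1 or Theorem 2(a), the output converges almost surely to the probability of $X$ as $L$ grows.

## 6 Conclusion

Over finite closed domains, every $\mathcal{SHIQ}$ TBox admits a regular Gibbs sampler whose block size is independent of the domain, once transitive roles are stored by generators. Ground literals whose negated roles are simple cost a linear factor, and in large domains only their largest component matters. No such theorem holds with nominals, or for transitive roles stored directly. For the acyclic Horn language $\mathcal{SHIQ}^-$, single flips of generators suffice, and two explicit obstructions decide whether single flips of worlds do. This answers the question of [1] about assertions, functional roles and transitive roles as far as regularity is concerned.

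The worst-case block size lies between $2^{2^{\Omega(t)}}$ and $2^{2^{O(t^2)}}$ for an empty ABox, so the general bound is too large for direct practical use. It remains to compute the least sufficient block size for a given ontology, and to find conditions on the weights under which the chain converges quickly.
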